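# Sharp Large-Error Settling Times for a Sensorless PMSM Attitude Observer with Angle Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bosso, Azzollini and Tilli add a clock to a sensorless observer for Permanent Magnet Synchronous Machines and reflect the angle error whenever a tick finds it in the wrong half of the circle. We determine how much resets of the angle estimate alone can shorten the transient of the reduced-order error system, as the initial inverse-flux error $x_0$ tends to infinity. At constant speed, the reflection settles in time $x_0^2/(\gamma P)+O(|x_0|)$ with an explicit constant $P$. No rule on the same clock has a better leading term, even if it knows the true flux, and every continuous memoryless rule with this leading term equals the reflection on the wrong half circle. For an unknown time-varying speed and resets at least $1/\Lambda$ apart, the best worst-case settling time is asymptotic to $x_0^2/(\gamma(k\chi_{\rm m}+q\Lambda))$. Here $k,\gamma$ are the observer gains and $\chi_{\rm m}$ is the least back-EMF amplitude. We have $q=0$ for deterministic scheduling, $q=2$ for randomized scheduling (in expectation), and $q=4$ for event triggering.

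## 1. Introduction

Sensorless control of Permanent Magnet Synchronous Machines (PMSMs) reconstructs the rotor position, speed and flux from electrical measurements. When the load is poorly known, the reconstruction should not rely on a mechanical model. Globally convergent observers of this kind can be built on flux integration [1, 2]. A different design [3] estimates the back-Electromotive Force (back-EMF) with a high-gain filter and feeds it to an adaptive attitude observer on the unit circle.

The second design has a saddle equilibrium, which Bosso, Azzollini and Tilli [4] eliminate with a clock-driven reflection. Their main theorem asserts semi-global practical stability, without a convergence rate. Their simulations also show a faster transient, which they explain heuristically and expect to be best for intermediate initial errors. The later hybrid observer [5] is globally asymptotically stable, but has a different architecture, based on a reset integrator and an identifier. To our knowledge, the speed-up obtainable from the angle resets of [4] has not been quantified.

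Without resets and at constant speed, the attitude observer is a second-order type 2 phase-locked loop. Its pull-in time follows the quadratic law of Richman and Viterbi [6, 7, 8], which in our notation reads $x_0^2/(\gamma k\chi)$. Acquisition aids for such loops are a classical subject [8, 9], but we know of no earlier optimality theorem over phase-reset rules. It is also known in other settings that random sampling can suppress aliasing [10] and that event triggering can outperform periodic action [11].

In this work we find the exact limits of angle resets for the reduced-order system of [4], for large initial errors.

- **At constant speed, the rule of [4] cannot be improved to leading order on its clock** (Theorem 1). Its gain over the classical law persists for arbitrarily large errors. For a fast clock of rate $\Lambda$ the gain has order $\Lambda/\log\Lambda$, whereas resetting the angle error to zero gains only order $\sqrt\Lambda$.
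- **When the speed may vary, however little, the worst-case gain disappears** to leading order, for every deterministic schedule and every reset rule. Randomized and event-triggered resets recover a gain, and we find the optimal constant for each (Theorem 2).

Schemes that also reset the flux estimate, such as the mini-batch identifier of [4], are not covered by these bounds.

Section 2 fixes the notation and Section 3 states the problem. Section 4 contains the two theorems and transfers the settling times of the reflection to the full-order observer at high gain. Section 5 concludes.

## 2. Notation

### 2.1 Angles

Angles belong to $\mathbb R/2\pi\mathbb Z$, with arc distance $\operatorname{dist}$. The reflection of [4] is the 1-Lipschitz map
$$
\mathcal R(\psi)=\begin{cases}\psi,&\cos\psi\ge0,\\ \pi-\psi,&\cos\psi\le 0.\end{cases}
$$
Its values are represented in $[-\pi/2,\pi/2]$. The identity $\cos(\psi-u)-\cos(\pi-\psi-u)=2\cos\psi\cos u$ gives
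$$
|\mathcal R(\psi)-u|\le \operatorname{dist}(\pi-\psi,u)\qquad\text{for all }\psi\text{ and all }u\in[-\pi/2,\pi/2].\tag{1}
$$

### 2.2 Hybrid Trajectories and Constants

We set $t_0=0$ and denote the jump times by $t_1<t_2<\cdots$, with $t_j=\infty$ if there is no $j$-th jump. Trajectories are right-continuous. We write $\theta_j=\theta(t_j)$ and $x_j=x(t_j)$, and $\theta_j^-$ is the angle just before the $j$-th jump.

The positive constants $C,c$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the gains, the clock rate, the speed bounds and the settling tolerance.

## 3. Model Formulation and Problem Statement

In the stator frame, the machine obeys
$$
L\frac{di_s}{dt}=-Ri_s+u_s-\omega\varphi\mathcal J\zeta,\qquad \dot\zeta=\omega\mathcal J\zeta .
$$
Here $\mathcal J$ is the rotation by $\pi/2$, $\zeta\in\mathbb S^1$ is the rotor position, $\varphi>0$ is the flux amplitude, and the speed $\omega$ has constant sign. As in [4], let $\chi=|\omega|\varphi$, $\xi=\operatorname{sgn}(\omega)/\varphi$ and $\zeta_\chi=\operatorname{sgn}(\omega)\zeta$. A speed profile is *admissible* if it satisfies the standing assumption of [4].

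**Assumption 1 -** *The signal $\chi$ is continuous and piecewise $C^1$ on $[0,\infty)$, with $0<\chi_{\rm m}\le\chi\le\chi_{\rm M}$ and $|\dot\chi|\le M$.*

Let $\theta$ be the angle from the estimate $\hat\zeta_\chi$ to $\zeta_\chi$, and let $x=\xi-\hat\xi$. In the estimated frame the back-EMF is $h=\chi(\sin\theta,-\cos\theta)$. Given an estimate $\hat h$ and gains $k,\gamma>0$, the attitude observer of [3, 4] flows according to
$$
\dot{\hat\zeta}_\chi=(|\hat h|\hat\xi+k\hat h_1)\mathcal J\hat\zeta_\chi,\qquad \dot{\hat\xi}=\gamma\hat h_1 .\tag{2}
$$
Setting $\hat h=h$ gives the reduced-order error system
$$
\dot\theta=\chi(x-k\sin\theta),\qquad \dot x=-\gamma\chi\sin\theta .\tag{3}
$$
Its energy satisfies, along flows,
$$
W=1-\cos\theta+\frac{x^2}{2\gamma},\qquad \dot W=-k\chi\sin^2\theta .\tag{4}
$$

An *angle reset* replaces $\theta$ by any value and leaves $x$ unchanged. We always require $t_{j+1}-t_j\ge\tau:=1/\Lambda$ for $j\ge0$. The observer of [4] uses
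$$
t_j=j\tau,\qquad \theta_j=\mathcal R(\theta_j^-).\tag{5}
$$

For a fixed tolerance $\delta>0$, the *settling time* is
$$
T_\delta=\inf\{t\ge0:W(t)\le\delta\}.
$$
All policies used for our upper bounds make $W$ nonincreasing, so their trajectories stay in the target after this time. The problem is to find the least $T_\delta$ that angle resets can achieve as $|x_0|\to\infty$, all other parameters being fixed.

## 4. The Limits of Angle Resets

The symmetry $(\theta,x)\mapsto(-\theta,-x)$ preserves (3), (5) and every class of policies considered below. In the proofs we therefore take $x_0>0$.

### 4.1 The Flow Between Two Resets

On a flow interval we use the variable $s=\int\chi\,dt$, counted from the start of the interval. In this variable (3) is autonomous. Define
$$
D_s(\theta,\alpha)=\frac{ks}{2}+\cos\theta-\cos(\theta+\alpha),\qquad
g_s(\theta,\alpha)=-kD_s(\theta,\alpha)-\gamma s\cos\theta-\frac{\gamma ks^2}{4}.
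$$
Part (a) of the next lemma is the averaging estimate behind the classical pull-in law. Part (b) has the extra precision needed for the reflection.

**Lemma 1 -** *Consider a flow of (3) starting at $(\bar\theta,\bar x)$.*

*(a) If $x\ge X\ge1$ on $[0,s]$, then $\int_0^s\sin^2\theta=s/2+O((1+s)/X)$.*

*(b) For large $\bar x$, uniformly in $\bar\theta$ and $0\le s\le2\tau\chi_{\rm M}$, and with $\theta$ lifted continuously to $\mathbb R$,*
$$
x(s)=\bar x-\frac{\gamma D_s(\bar\theta,s\bar x)}{\bar x}+O(\bar x^{-2}),\qquad
\theta(s)=\bar\theta+s\bar x+\frac{g_s(\bar\theta,s\bar x)}{\bar x}+O(\bar x^{-2}).
$$

*Proof.* Part (a) follows by integrating
$$
\frac{d}{ds}\frac{\sin2\theta}{4x}=\frac12-\sin^2\theta+O(1/x).
$$

For (b), put $I(s)=\int_0^s\sin\theta$. Then
$$
x=\bar x-\gamma I,\qquad \theta=\bar\theta+s\bar x-kI-\gamma\int_0^sI .\tag{6}
$$
In particular $x=\bar x+O(1)$. Integrating
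$$
\frac{d}{ds}\frac{\cos\theta}{x}=-\sin\theta+\frac{k\sin^2\theta}{x}+\frac{\gamma\sin\theta\cos\theta}{x^2}\tag{7}
$$
gives $I=O(1/\bar x)$. Hence $x=\bar x+O(1/\bar x)$ and $\theta=\bar\theta+s\bar x+O(1/\bar x)$. Inserting these estimates and (a) into the integral of (7) yields
$$
I(s)=\frac{D_s(\bar\theta,s\bar x)}{\bar x}+O(\bar x^{-2}).
$$
The term $\cos(\bar\theta+s\bar x)$ has integral $O(1/\bar x)$, so $\int_0^sI=(ks^2/4+s\cos\bar\theta)/\bar x+O(\bar x^{-2})$. Substitution in (6) proves (b). ∎

For $x_0>X\ge\max\{1,\sqrt{2\gamma\delta}\}$, let $S_X$ be the first time at which $x=X$. Then $T_\delta\ge S_X$. The energy removed by the $j$-th jump is
$$
\Delta_j=\cos\theta_j-\cos\theta_j^-.
$$
The interval $[0,t]$ splits into at most $1+\Lambda t$ flow intervals. Thus (4) and Lemma 1(a) give, for every finite $t\le S_X$,
$$
\frac{x_0^2-x(t)^2}{2\gamma}=\frac k2\int_0^t\chi+\sum_{0<t_j\le t}\Delta_j+O\!\left(1+\frac tX\right).\tag{8}
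$$

**Lemma 2 -** *Suppose that $\tau\le t_{j+1}-t_j\le2\tau$ for all $j$, and that every jump satisfies $\Delta_j\ge0$ and $\cos\theta_j\ge0$. Then $T_\delta\le S_X+C_X$, where $C_X$ is independent of the initial state and of the admissible profile.*

*Proof.* After $S_X$ we have $W\le2+X^2/(2\gamma)$. Consider the energy dissipated by a flow of $s$-length $\tau\chi_{\rm m}$, as a function of its starting point in the compact set
$$
\{\cos\theta\ge0,\ \delta\le W\le2+X^2/(2\gamma)\}.
$$
This function is continuous. It is positive, since $\sin\theta\equiv0$ would force $\theta\equiv0$ and $x\equiv0$. Each jump between $S_X$ and $T_\delta$ is therefore followed by a decrease of $W$ of at least a fixed amount, which bounds the number of such jumps. ∎

### 4.2 Constant Speed: Optimality of the Reflection

At constant speed, the angle advances by approximately $\alpha=\chi x/\Lambda$ between ticks. By Lemma 1, the decrease of $x$ is largest, to leading order, when $\cos\theta-\cos(\theta+\alpha)$ is largest. For $\alpha$ reduced to $(0,2\pi)$, the best arc starts at $(\pi-\alpha)/2$ and ends at $(\pi+\alpha)/2$. The reflection sends the end of this arc back to its start, without knowing $\alpha$.

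This does not yet prove optimality, because the resulting fixed point has multiplier $-1$ and does not attract. Moreover, $\alpha$ takes order $x$ ticks to drift through a full turn, and each tick brings a perturbation of order $1/x$. We show that these perturbations cancel.

**Theorem 1 -** *Consider (3) with constant $\chi$ and jump times $t_j=j/\Lambda$. Define $P$ by*
$$
\frac1P=\frac1\pi\int_0^\pi\frac{du}{k\chi+4\Lambda\sin u}.\tag{9}
$$
*The following hold for all $\theta_0$ and all sufficiently large $|x_0|$.*

*(i) Every sequence of post-jump angles, however chosen, gives $T_\delta\ge x_0^2/(\gamma P)-C|x_0|$.*

*(ii) The reflection (5) gives $T_\delta\le x_0^2/(\gamma P)+C|x_0|$.*

*(iii) Let $\theta_j=G(\theta_j^-)$, where $G$ is a continuous map of the circle that differs from $\mathcal R$ somewhere on $[\pi/2,3\pi/2]$. Then $T_\delta\ge(1+c_G)x_0^2/(\gamma P)$ for some $c_G>0$. Here the threshold on $|x_0|$ depends on $G$.*

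*Proof.* Put $\ell=\chi/\Lambda$, $\alpha_j=\ell x_j$, $D=D_\ell$ and $g=g_\ell$. Define
$$
b(\alpha)=\max_\theta D(\theta,\alpha)=\frac{k\ell}{2}+2\left|\sin\frac\alpha2\right|,\qquad
\lambda_j=1-\frac{D(\theta_j,\alpha_j)}{b(\alpha_j)} .
$$
The number $\lambda_j$ measures how much of the $j$-th clock period is wasted. It satisfies
$$
0\le\lambda_j\le C|\sin(\alpha_j/2)|.\tag{10}
$$
With $\theta^\circ(a)=(\pi-a)/2$, we also have
$$
b(a)-D(\theta,a)=2\sin(a/2)\,\bigl[1-\cos(\theta-\theta^\circ(a))\bigr],\qquad 0\le a\le2\pi.\tag{11}
$$

Introduce
$$
N(x)=\int_0^x\frac{y\,dy}{\gamma b(\ell y)},\qquad K(x)=\int_0^x\frac{dy}{\gamma b(\ell y)} .
$$
The function $1/b$ is Lipschitz and periodic, with mean $2\Lambda/P$. Integration by parts gives
$$
N(x)=\frac{\Lambda x^2}{\gamma P}+O(x),\qquad K(x)=O(x).\tag{12}
$$
Between $x_j$ and $x_{j+1}$ the function $1/b(\ell y)$ varies by $O(1/x_j)$. Lemma 1(b) therefore gives, for large $x_j$,
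$$
N(x_j)-N(x_{j+1})=1-\lambda_j+O(x_j^{-1}),\qquad
K(x_j)-K(x_{j+1})=\frac{1-\lambda_j}{x_j}+O(x_j^{-2}).\tag{13}
$$

Fix $X=2\pi n_0/\ell$, where $n_0$ is a large integer independent of $x_0$, and let $J=\min\{j:x_j\le X\}$. In one period $x$ changes by at most $\gamma\ell$, so $T_\delta\ge J/\Lambda$ when $X$ is large. For the lower bounds we may thus assume $J<\infty$. Define $n_1$ by $2\pi n_1<\alpha_0\le2\pi(n_1+1)$.

**Part (i).** Let $C_1$ bound both implied constants in (13). Put $\tilde N=N-2C_1K$ and take $X\ge4C_1$. For $j<J$,
$$
\tilde N(x_j)-\tilde N(x_{j+1})\le\left(1-\frac{2C_1}{x_j}\right)(1-\lambda_j)+\frac{C_1}{x_j}+\frac{2C_1^2}{x_j^2}\le1-\frac{\lambda_j}{2}.
$$
Summing and using (12), we obtain
$$
\Lambda T_\delta\ge J\ge\frac{\Lambda x_0^2}{\gamma P}-Cx_0+\frac12\sum_{j<J}\lambda_j .\tag{14}
$$
This proves (i).

**Part (ii).** The reflection never increases $W$. By Lemma 1(a), each period before $J$ dissipates at least $k\ell/4$. Hence
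$$
x_j^2\le x_i^2+4\gamma-\tfrac12\gamma k\ell\,(j-i),\qquad i\le j\le J,\tag{15}
$$
and $J$ is finite. By (12), (13) and Lemma 2, it suffices to prove
$$
\sum_{j<J}\left(\lambda_j+\frac1{x_j}\right)=O(x_0).\tag{16}
$$

*Step 1: blocks.* Let $J_n=\min\{j:\alpha_j\le2\pi n\}$. For $n_0\le n\le n_1$, block $n$ consists of the indices $J_{n+1}\le j<J_n$. Within it, write $a_j=\alpha_j-2\pi n$. By (15) and Lemma 1(b), for $i\le j$ in the block,
$$
0<a_j\le2\pi+\frac Cn,\qquad a_j\le a_i+\frac{C-c(j-i)}{n},\qquad |a_{j+1}-a_j|\le\frac Cn .\tag{17}
$$
So the block has $O(n)$ indices and contributes $O(1)$ to $\sum1/x_j$. Block $n_1$ contributes $O(n_1)$ to $\sum\lambda_j$. Since $n_1=O(x_0)$, it remains to show that each block $n<n_1$ contributes $O(1)$ to $\sum\lambda_j$.

Fix such a block. All its indices are positive, so $\theta_j\in[-\pi/2,\pi/2]$ throughout. At its first index, $a_j\ge2\pi-C/n$. Put $r=n^{-1/2}$. Let $j_1$ be the first index of the block with $a_j\le2\pi-r$, and $j_3$ the first with $a_j\le r$. Both exist because $C/n<r$ for large $n_0$.

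By (17), the block has $O(1/r)$ indices before $j_1$ or from $j_3$ onward. At these indices $\operatorname{dist}(a_j,0)\le2r$. By (10), their total contribution is $O(1)$.

*Step 2: reaching the best arc.* For $j_1\le j\le j_1+2\pi/r+1$, (17) gives
$$
r-C/n\le2\pi-a_j\le Cr .
$$
In particular these indices precede $j_3$. By Lemma 1(b), $\theta_{j+1}^-$ has a representative in $[\theta_j-Cr,\theta_j-r/2]$. While this representative is at least $-\pi/2$, the reset leaves it unchanged. This can happen at most $2\pi/r$ times in a row, after which a reflection occurs. So there is $j_2\in(j_1,\,j_1+2\pi/r+1]$ with $\theta_{j_2}=-\pi/2+O(r)$, and therefore
$$
\theta_{j_2}-\theta^\circ(a_{j_2})=O(r).\tag{18}
$$
By (10), the indices $j_1\le j<j_2$ contribute $O(1)$.

*Step 3: following the best arc.* Put $\kappa=\ell/(2\pi n)$, so that $1/x_j=\kappa+O(n^{-2})$. Lemma 1(b) becomes
$$
\begin{aligned}
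\theta_{j+1}^-&=\theta_j+a_j+\kappa\, g(\theta_j,a_j)+O(n^{-2})\pmod{2\pi},\\
a_{j+1}&=a_j-\kappa\gamma\ell\, D(\theta_j,a_j)+O(n^{-2}).
\end{aligned}\tag{19}
$$
We remove the terms of order $1/n$ by a near-identity change of variable, as in averaging theory [12]. Write $g^\circ(a)=g(\theta^\circ(a),a)$ and $D^\circ(a)=D(\theta^\circ(a),a)$, and set
$$
p=-\tfrac12g^\circ-\tfrac14\gamma\ell D^\circ,\qquad
\theta^*=\theta^\circ+\kappa p,\qquad e_j=\theta_j-\theta^*(a_j).
$$
The functions $g,D,p$ are smooth and independent of $n$. From (19), with the functions on the right evaluated at $a_j$,
$$
\begin{aligned}
\pi-\theta_{j+1}^-&=\theta^\circ-e_j-\kappa(p+g^\circ)+O(|e_j|/n+n^{-2})\pmod{2\pi},\\
\theta^*(a_{j+1})&=\theta^\circ+\kappa\bigl(p+\tfrac12\gamma\ell D^\circ\bigr)+O(|e_j|/n+n^{-2}).
\end{aligned}
$$
By the choice of $p$, the terms containing $\kappa$ cancel in the difference.

For $j_2\le j<j_3$ we have $r<a_j\le2\pi-r/2$. Since $\kappa p=O(r^2)$, it follows that $\theta^*(a_j)\in[-\pi/2,\pi/2]$. We can thus apply (1), whether or not the reset actually reflects, and obtain
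$$
|e_{j+1}|\le(1+C/n)|e_j|+C/n^2,\qquad j_2\le j<j_3-1 .
$$
There are $O(n)$ steps, and $e_{j_2}=O(r)$ by (18). Hence $e_j=O(r)$ for $j_2\le j<j_3$. By (11), $\lambda_j=O(r^2)=O(1/n)$ at these indices, so they too contribute $O(1)$. This proves (16) and (ii).

**Part (iii).** By continuity, $G(\psi)\ne\pi-\psi$ for some $\psi\in(\pi/2,3\pi/2)$. Put $a_*=2\psi-\pi\in(0,2\pi)$. Then $\theta^\circ(a_*)=\pi-\psi$ and $\theta^\circ(a_*)+a_*=\psi$.

We claim that there is $\mu\in(0,1)$, depending on $G$, such that along every trajectory
$$
x_j\ge1/\mu\ \text{ and }\ \operatorname{dist}(\alpha_j,a_*)\le\mu\quad\Longrightarrow\quad\lambda_j+\lambda_{j+1}\ge\mu .
$$
Otherwise there would be a sequence of states with $x_j\to\infty$, $\alpha_j\to a_*$ modulo $2\pi$, and $\lambda_j+\lambda_{j+1}\to0$. Along it $\alpha_{j+1}\to a_*$ as well. By (11), both $\theta_j$ and $\theta_{j+1}$ would tend to $\pi-\psi$. Lemma 1(b) would give $\theta_{j+1}^-\to\psi$, and so $G(\psi)=\pi-\psi$, a contradiction.

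For every integer $n\in[n_1/2,n_1-2]$, the sequence $\alpha_j$ must cross the interval of radius $\mu$ centered at $2\pi n+a_*$ before index $J$. Its steps there are $O(1/n)$, so for large $x_0$ the crossing takes at least $c\mu n$ ticks. Thus $\sum_{j<J}\lambda_j\ge c\mu^2x_0^2$, and (14) proves (iii). ∎

It is instructive to compare the reflection with the rule $\theta_j=0$, which removes as much energy as possible at each jump. For this rule, $D(\theta_j,\alpha_j)=b_0(\alpha_j)$ for $j\ge1$, where $b_0(\alpha)=k\ell/2+1-\cos\alpha$. With $b_0$ in place of $b$, (13) holds with $\lambda_j=0$ for $j\ge1$. Inequality (15) still holds, so $\sum_{j<J}1/x_j=O(x_0)$. The mean of $1/b_0$ is $2/\sqrt{k\ell(k\ell+4)}$, whence
$$
T_\delta=\frac{x_0^2}{\gamma\sqrt{k\chi(k\chi+4\Lambda)}}+O(|x_0|).
$$
In contrast, (9) gives $P\sim2\pi\Lambda/\log(\Lambda/k\chi)$ as $\Lambda/(k\chi)\to\infty$. Cancelling the angle error at every tick can therefore be slower than reflecting it by an arbitrarily large factor.

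For the motor of [4, Table 1] at nominal speed, $k\chi\approx800\ \mathrm{s}^{-1}=4\Lambda$. The large-error speed-up over the classical law is then about $\pi/2$ for the reflection and about $\sqrt2$ for the reset to zero.

### 4.3 Unknown Speed: Scheduled, Randomized and Event-Triggered Resets

We now allow every admissible profile. We distinguish three classes of causal policies, all with dwell time $\tau=1/\Lambda$.

- A *scheduled* policy chooses, at time $t_j$, the next jump time $t_{j+1}$ and (for $j\ge1$) the new angle. Both are measurable functions of the history of $(\theta,x,\chi)$ up to $t_j$. This includes periodic, aperiodic and self-triggered clocks.
- A *randomized* policy is a scheduled policy that may also use a random seed. The speed profile does not depend on the seed.
- An *event-triggered* policy is deterministic and may monitor the trajectory continuously to decide when to jump.

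For each class let
$$
V(\theta_0,x_0)=\inf_{\text{policies}}\ \sup_{\chi\text{ admissible}}\mathbb E\,T_\delta .
$$
Giving the policies access to the true error $x$ only strengthens the lower bounds. The policies in our upper bounds do not use it.

**Theorem 2 -** *Consider (3) under Assumption 1, with $\chi_{\rm m}<\chi_{\rm M}$ and $M>0$. As $|x_0|\to\infty$, uniformly in $\theta_0$,*
$$
V(\theta_0,x_0)=\frac{(1+o(1))\,x_0^2}{\gamma\,(k\chi_{\rm m}+q\Lambda)},\qquad
q=\begin{cases}0&\text{for scheduled policies,}\\ 2&\text{for randomized policies,}\\ 4&\text{for event-triggered policies.}\end{cases}
$$
*The reflection (5) attains the asymptotic value for scheduled policies.*

*Proof.* We use a large level $X$ and small parameters $\nu,\sigma$, on which the constants $C$ do not depend. In each case we let first $x_0\to\infty$, then $X\to\infty$, and finally $\nu\to0$ or $\sigma\to0$.

**Lower bounds.** Since $T_\delta\ge S_X$, we may assume that $S_X$, or its expectation, is finite. Fix a $C^1$ function $B\ge0$ on $\mathbb R$, supported in $[0,\tau/2]$, with integral $1$. Take $\nu>0$ so small that
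$$
\nu\max B\le\chi_{\rm M}-\chi_{\rm m},\qquad \nu\max|\dot B|\le M.
$$
Our profiles equal $\chi_{\rm m}$ plus non-overlapping translates of $\nu uB$, each with its own $u\in[0,1]$. They are admissible, and (8) gives
$$
\frac{x_0^2-X^2}{2\gamma}\le\left(\frac{k\chi_{\rm m}}2+C\nu+\frac CX\right)S_X+\sum_{0<t_j\le S_X}\Delta_j+C.\tag{20}
$$

*Event-triggered policies.* Take $\chi\equiv\chi_{\rm m}$. Since $\Delta_j\le2$, the sum in (20) is at most $2\Lambda S_X$. This gives the bound with $q=4$.

*Scheduled policies.* We construct the profile recursively. Once it is defined up to $t_j$, the time $t_{j+1}$ is determined. Keep $\chi=\chi_{\rm m}$ until $t_{j+1}-\tau/2$, or forever if $t_{j+1}=\infty$. Place a bump $\nu uB$ on the remaining interval.

Suppose that $x\ge X$ when the bump begins. By Lemma 1(b), the lifted values of $\theta_{j+1}^-$ for $u=1$ and $u=0$ differ by at least $\nu X-C/X>2\pi$. By continuity, some $u$ gives $\theta_{j+1}^-=0$ modulo $2\pi$, and we choose it. If $x<X$, we choose $u=0$.

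Every jump up to $S_X$ now finds the angle error equal to zero, so $\Delta_j\le0$. Inequality (20) gives the bound with $q=0$.

*Randomized policies.* We average over random profiles, as in Yao's principle [13]. Let $U_0,U_1,\ldots$ be independent and uniform on $[0,1]$, independent of the seed, and set
$$
\chi(t)=\chi_{\rm m}+\nu\sum_{m\ge0}U_mB(t-m\tau/2).
$$
Let $\mathcal G_m$ be the $\sigma$-field generated by the seed and $U_0,\ldots,U_{m-1}$. By causality, $m_j=\lceil2t_j/\tau\rceil$ is a stopping time of this filtration. On $\{t_j<\infty\}$, the $\sigma$-field $\mathcal F_j=\mathcal G_{m_j}$ determines $\theta_j,x_j,t_j,t_{j+1}$ and the event $\{t_j<S_X\}$. Conditionally on $\mathcal F_j$, the variables $U_{m_j},U_{m_j+1},\ldots$ are independent and uniform.

On $\{t_j<S_X\}$ define
$$
Z_j=\begin{cases}1-\cos\theta_{j+1}^-,&t_{j+1}-t_j<2\tau,\\ 2,&\text{otherwise.}\end{cases}
$$
Then $Z_j\ge0$, and $\Delta_{j+1}\le Z_j$ whenever that jump occurs.

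The whole bump with index $m_j$ lies in $[t_j,t_{j+1}]$. When $t_{j+1}-t_j<2\tau$, Lemma 1(b) therefore gives
$$
\theta_{j+1}^-=\theta_j+x_j(s'+\nu U_{m_j})+O(1/X),
$$
where $s'$ is conditionally independent of $U_{m_j}$. Integration over $U_{m_j}$ shows that $|\mathbb E[\cos\theta_{j+1}^-\mid\mathcal F_j]|\le C/(\nu X)$. In both cases of the definition of $Z_j$, it follows that
$$
\mathbb E[Z_j\mid\mathcal F_j]\le\left(1+\frac C{\nu X}\right)\Lambda\min\{t_{j+1}-t_j,\,2\tau\}.
$$
Summing over the indices with $t_j<S_X$, Tonelli's theorem gives
$$
\mathbb E\sum_{0<t_j\le S_X}\Delta_j\le\left(1+\frac C{\nu X}\right)(\Lambda\,\mathbb ES_X+2).
$$
Taking expectations in (20) gives the bound with $q=2$ for the average over profiles, and hence for their supremum.

**Upper bounds.** The three policies below satisfy the hypotheses of Lemma 2, so it suffices to bound $S_X$. For every admissible profile and every finite $t\le S_X$, (8) gives
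$$
\left(\frac{k\chi_{\rm m}}2-\frac CX\right)t+\sum_{0<t_j\le t}\Delta_j\le\frac{x_0^2}{2\gamma}+C.\tag{21}
$$
Since $\Delta_j\ge0$, the time $S_X$ has a finite deterministic bound for large $X$, and we may take $t=S_X$.

*Scheduled policies.* Use (5) and drop the sum in (21). This gives $q=0$.

*Event-triggered policies.* Wait until $t_j+\tau$. Then reset $\theta$ to zero as soon as $\theta=\pi$, or at $t_j+2\tau$ if this has not happened. Before $S_X$ we have $\dot\theta\ge\chi_{\rm m}(X-k)$. For large $X$, the jumps before $S_X$ are thus at most $\tau+C/X$ apart, and each has $\Delta_j=2$. The sum in (21) is at least $2S_X/(\tau+C/X)-2$, which gives $q=4$.

*Randomized policies.* Draw the intervals $t_{j+1}-t_j$ independently and uniformly from $[\tau,\tau+\sigma]$, where $0<\sigma\le\tau$, and reset $\theta$ to zero. Condition on the earlier intervals and suppose that $t_j<S_X$. By Lemma 1(b), the conditional mean of $\cos\theta_{j+1}^-$ is
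$$
\frac1\sigma\int_\tau^{\tau+\sigma}\cos\left(\theta_j+x_j\int_{t_j}^{t_j+v}\chi\right)dv+O(1/X)=O\!\left(\frac1{\sigma X}\right).
$$
The last estimate is an integration by parts, using $\chi\ge\chi_{\rm m}$ and $|\dot\chi|\le M$.

At least $S_X/(\tau+\sigma)$ indices $j\ge0$ satisfy $t_j<S_X$, and at most one of them has $t_{j+1}>S_X$. Hence
$$
\mathbb E\sum_{0<t_j\le S_X}\Delta_j\ge\left(1-\frac C{\sigma X}\right)\frac{\mathbb ES_X}{\tau+\sigma}-2 .
$$
Taking expectations in (21) and passing to the limits gives $q=2$. ∎

Neither $M$ nor $\chi_{\rm M}-\chi_{\rm m}$ appears in the leading term. Thus an arbitrarily small allowance for speed variation changes the coefficient of the reflection from $1/(\gamma P)$, evaluated at $\chi_{\rm m}$, to $1/(\gamma k\chi_{\rm m})$. Along the profile constructed for scheduled policies, the reflection does not act before $S_X$. Until then, the hybrid and continuous-time observers have the same reduced-order trajectory.

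### 4.4 The Full-Order Observer

In [4], $\hat h$ in (2) comes from a filter with time constant $\varepsilon$. By equations (17)–(19) of [4], its scaled error $z\in\mathbb R^4$ obeys
$$
\dot z=\varepsilon^{-1}A_{\rm f}z+B_{\rm f}\dot h,\qquad A_{\rm f}+A_{\rm f}^T=-2I,\qquad |h-\hat h|\le\sqrt2L|z|,
$$
with constant matrices $A_{\rm f},B_{\rm f}$, and jumps preserve $|z|$. At $t_j=j\tau$ the angle jumps to $\theta+\mathcal R(\hat\theta)-\hat\theta$, where $\hat\theta$ is the angle of $\mathcal J\hat h$. Let $T_\delta^\varepsilon$ be the settling time of this observer.

**Corollary 1 -** *Fix $\xi$, an admissible profile, the initial state $(\theta_0,x_0)$ and a bound on $|z(0)|$. For all sufficiently small $\varepsilon$,*
$$
T_{2\delta}\le T_\delta^\varepsilon\le T_{\delta/2},
$$
*where the outer terms refer to (3), (5).*

*Proof.* The time $T_{\delta/2}$ is finite by (21) and Lemma 2. We work on $[0,T_{\delta/2}+1]$ and let constants depend on all the fixed data.

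While the full-order value of $x$ stays within distance $1$ of the reduced one, (2) gives $|\dot h|\le C(1+|z|)$. For small $\varepsilon$, therefore,
$$
|z(t)|\le e^{-t/(2\varepsilon)}|z(0)|+C\varepsilon .
$$
The flow of $(\theta,x)$ thus differs from (3) by a term of $L^1$ norm $O(\varepsilon)$. At each tick, $\hat\theta=\theta+O(\varepsilon)$ because $|h|\ge\chi_{\rm m}$.

Since $\mathcal R$ is Lipschitz and there are finitely many ticks, Gronwall's inequality shows that the two trajectories are uniformly $O(\varepsilon)$ apart. In particular, the condition on $x$ holds on the whole interval. The two energies differ by less than $\delta/2$ for small $\varepsilon$, which proves the claim. ∎

The leading terms in Theorems 1 and 2 do not depend on $\delta$. So the constant-speed law for the reflection, and the loss of its speed-up along the profiles of Section 4.3, also hold for the observer of [4] when $\varepsilon\to0$ is taken first.

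## 5. Conclusions

We determined the leading large-error settling time achievable by angle resets in the reduced-order observer of [4]. With a positive dwell time, it remains quadratic in the initial inverse-flux error. At constant speed, the reflection of [4] has the best possible coefficient on its clock. For a time-varying unknown speed, no deterministic schedule improves the worst-case coefficient of the classical pull-in law. Randomization and event triggering add exactly $2\Lambda$ and $4\Lambda$, respectively, to the effective damping $k\chi_{\rm m}$.

Open questions include the joint limit in which $|x_0|$ grows as $\varepsilon$ decreases, and the corresponding limits under measurement noise when the flux estimate may also be reset.
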